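\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{pf}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\sv}{\mathbf{s}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}

\title{A Short Proof of the Threshold Structure of\\ Age-Optimal Rateless Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source sends rateless-coded status updates over an i.i.d.\ erasure channel with instantaneous feedback. In any slot it may drop the current update for a new one. Feng and Yang's threshold theorem describes the policy that minimizes the Age of Information (AoI): starting with no unfinished update, the source drops an update exactly when the number of its delivered symbols is below a threshold, and this threshold is nondecreasing in the time spent on the update. We give a short, self-contained proof for both the discounted and the time-average AoI. One sample-path formula replaces the five value-iteration inductions of the original proof, and a running maximum makes the thresholds monotone. For the time-average AoI, the resulting threshold policy is optimal among all online policies from every initial state.
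\end{abstract}

\begin{IEEEkeywords}
Age of information, rateless codes, threshold policy, sample-path comparison.
\end{IEEEkeywords}

\section{Introduction}
A monitor that tracks a remote process needs recent data. The \emph{Age of Information} (AoI) \cite{KYG} measures this by the time elapsed since the newest update at the monitor was generated. When an update needs several uses of an unreliable channel, the source faces a tradeoff. Finishing an old update delivers stale data, while switching to a new one wastes the symbols already received.

The average AoI of fixed coding schemes over an erasure channel is computed in \cite{YNSZ}. Feng and Yang \cite{FY} let the source choose, slot by slot, whether to continue a rateless-coded update or to start another. Their main result \cite[Theorem~4]{FY} is that the optimal choice compares the number of delivered symbols with a threshold that is monotone in the age of the update. Their argument uses five lemmas, each an induction over value iteration, followed by three intermediate theorems. The passage from discounted to average cost is made by reference to \cite{Sennott}.

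Related problems have been studied for several devices \cite{ZS}, for multicast \cite{LLW}, and for policies that count consecutive erasures \cite{JZW}. Banerjee and Ulukus derive threshold properties for an energy harvesting source, largely by value iteration \cite{BU1}. They also announce monotonicity results for two-symbol updates over two parallel channels \cite{BU2}. We know of no other proof of the theorem in \cite{FY}.

In this paper, we prove that theorem from two observations. First, once the actions and the erasures are fixed, the AoI is an explicit monotone function of the initial state. This gives the thresholds without value iteration. Second, the symbol count of an update never decreases, so an update still in service has cleared all earlier thresholds. Each threshold can therefore be replaced by the largest one so far. The second observation also supplies a step that is not spelled out in \cite{FY}. The comparison in \cite[Theorem~1]{FY} increases the age of the update with the AoI held fixed, whereas the two grow together during a transmission.

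Sample-path comparison is a familiar tool for AoI \cite{BSS}. In particular, two systems are run with the same actions and channel outcomes in the proof of \cite[Theorem~7]{BU1}, and an update with no delivered symbol is exchanged for a fresh one in \cite[Sec.~II]{BU2}. From \cite{FY} we take the fact that the cost of restarting depends only on the AoI, and the idea behind property (P3) below. Our treatment of the average cost is the vanishing discount method of Sennott \cite{Sennott} and Sch\"al \cite{Schal}, which we carry out in full. No result of these papers is assumed.

\section{System Model and Problem Formulation}
We use the model of \cite{FY}. Fix an integer $k\geq1$ and $p\in(0,1]$. In slot $t=0,1,\ldots$ the source can send one coded symbol. The symbol is delivered if $e_t=1$ and erased if $e_t=0$, where the $e_t$ are i.i.d.\ Bernoulli$(p)$. An update is decoded once $k$ of its symbols are delivered. Action $a_t=1$ starts a new update and discards any unfinished one. Action $a_t=0$ continues the unfinished update, or idles if there is none.

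An \emph{online} policy specifies each $a_t$ as a function of $e_0,\ldots,e_{t-1}$. The set $\Pi$ of these policies is the same for every initial condition. We reveal $e_t$ even in idle slots, which only enlarges $\Pi$. With $\delta_t$ the AoI at the start of slot $t$, the goal is to minimize the time-average AoI
\begin{align}\label{eq:avg}
\limsup_{T\to\infty}\frac{1}{T+1}\sum_{t=0}^{T}\Eb[\delta_t].
\end{align}

\subsection{MDP Formulation}
The state $\sv=(\delta,d,l)$ of the Markov decision process (MDP) lists the AoI, the age of the unfinished update, and the number of its delivered symbols. Here $d=0$ means that there is no unfinished update. The state space is
\[
\Sc=\{(\delta,d,l):\ \delta\geq d+k,\ \ 0\leq l\leq\min(d,k-1)\}.
\]
From $\sv_t=(\delta,d,l)$ the system moves to
\[
\sv_{t+1}=\begin{cases}
(\delta+1,1,e_t), & a_t=1,\\
(\delta+1,d+1,l+e_t), & a_t=0,\ d\geq1,\\
(\delta+1,0,0), & a_t=0,\ d=0,
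\end{cases}
\]
except that a triple $(\delta',d',k)$ signals a decoding and is replaced by $(d',0,0)$. A \emph{stationary} policy is a map $\theta:\Sc\to\{0,1\}$. From each initial state it defines an online policy.

For $\alpha\in(0,1)$, let $V^\alpha(\sv)$ be the infimum over $\Pi$ of the discounted AoI $\sum_t\alpha^t\Eb[\delta_t]$ from $\sv_0=\sv$. Let $Q^\alpha(\sv;a)$ be the same infimum over the policies with $a_0=a$. Both are finite since $\delta_t\leq\delta+t$. Conditioning on $e_0$ gives
\begin{align}\label{eq:bellman}
\begin{split}
Q^\alpha(\sv;a)&=\delta+\alpha\Eb[V^\alpha(\sv')\mid\sv,a],\\
V^\alpha(\sv)&=\min\{Q^\alpha(\sv;0),Q^\alpha(\sv;1)\},
\end{split}
\end{align}
where $\sv'$ is the next state. Let $\theta^\alpha(\sv)$ be the minimizing action, with ties resolved in favor of action $1$. Iterating (\ref{eq:bellman}) under $\theta^\alpha$ and dropping the nonnegative remainder shows that its cost is at most $V^\alpha$. Thus $\theta^\alpha$ is optimal for the discounted AoI from every state.

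\section{Structure of the Optimal Policy}
Fix the sequences $(a_t)$ and $(e_t)$. Among the updates started in slot $0$ or later, consider the last one decoded before slot $t$. If there is one, let $u_t$ be its starting slot. Let $n_t$ count the slots $i<t$ with $e_i=1$ and $a_0=\cdots=a_i=0$. Neither $u_t$ nor $n_t$ depends on the initial state $(\delta,d,l)$, and
\begin{align}\label{eq:path}
\delta_t=\begin{cases}
t-u_t, & \text{if $u_t$ exists},\\
t+d, & \text{if not, and } d\geq1,\ l+n_t\geq k,\\
t+\delta, & \text{otherwise}.
\end{cases}
\end{align}
Indeed, the monitor holds a newly started update in the first case, the initially unfinished update in the second, and its original update in the third.

\begin{Lemma}\label{lem:compare}
For every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] $Q^\alpha(\delta,d,l;1)$ depends only on $\delta$. We denote it by $W^\alpha(\delta)$.
\item[(b)] $Q^\alpha$ and $V^\alpha$ are nondecreasing in $\delta$ and nonincreasing in $l$.
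\item[(c)] $Q^\alpha(\delta,d,0;0)\geq W^\alpha(\delta)$.
\end{enumerate}
\end{Lemma}
\begin{pf}
Each claim follows from (\ref{eq:path}) by taking discounted sums, expectations, and the infimum over policies.

(a) If $a_0=1$, then $n_t=0$, so the second case never occurs.

(b) Since $d\leq\delta$, the right side of (\ref{eq:path}) is nondecreasing in $\delta$ and nonincreasing in $l$.

(c) Let $l=0$. Change $a_0$ from $0$ to $1$ and keep all later actions. The AoI changes only at the times when, before the change, $u_t$ did not exist and $n_t\geq k$. At those times it drops to $t$.
\end{pf}

\begin{Lemma}\label{lem:policy}
For every $\alpha\in(0,1)$, the policy $\theta=\theta^\alpha$ has the following properties on $\Sc$:
\begin{enumerate}
\item[(P1)] $\theta(\delta,d,0)=1$.
\item[(P2)] If $\theta(\delta,d,l+1)=1$, then $\theta(\delta,d,l)=1$.
\item[(P3)] If $\theta(\delta+1,d+1,l+1)=1$, then $\theta(\delta,d,l)=1$.
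\end{enumerate}
\end{Lemma}
\begin{pf}
By Lemma~\ref{lem:compare}(a), $\theta(\delta,d,l)=1$ exactly when $Q^\alpha(\delta,d,l;0)\geq W^\alpha(\delta)$. So (P1) is part (c), and (P2) follows from part (b).

For (P3), we may assume $l\geq1$ by (P1). By the hypothesis and (P2), both successors of $(\delta,d,l)$ under action $0$ have value $W^\alpha(\delta+1)$. By (P1), so does $(\delta+1,0,0)$. Hence
\[
Q^\alpha(\delta,d,l;0)=Q^\alpha(\delta,0,0;0)\geq W^\alpha(\delta),
\]
where the inequality is part (c).
\end{pf}

Property (P1) includes the optimality of zero wait \cite[Corollary~1]{FY}, and (P2) and (P3) are Theorems~2 and~3 of \cite{FY}. Their Theorem~1 follows in the same way, because (\ref{eq:path}) is nondecreasing in $d\geq1$, but we do not need it.

The next lemma is needed only for the time-average AoI.

\begin{Lemma}\label{lem:avg}
Along some sequence $\alpha_n\uparrow1$, the policies $\theta^{\alpha_n}$ converge pointwise to a stationary policy $\theta^*$ that satisfies (P1)--(P3). This policy minimizes (\ref{eq:avg}) over $\Pi$ from every initial state, and the minimum $\rho$ does not depend on that state.
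\end{Lemma}
\begin{pf}
Let $\zv_j=(k+j,j,j)$ for $0\leq j<k$. Put $m_\alpha=\min_jV^\alpha(\zv_j)$ and $h_\alpha=V^\alpha-m_\alpha$. Let $N$ be the number of slots until $2k$ consecutive successes first occur. It is at most $2k$ times a geometric random variable, so $\Eb[N^2]<\infty$. We claim that
\begin{align}\label{eq:bound}
0\leq h_\alpha(\delta,d,l)\leq M(\delta):=\Eb[N(\delta+N)].
\end{align}
If $d<k$, then $V^\alpha(\delta,d,l)\geq V^\alpha(\zv_d)$ by Lemma~\ref{lem:compare}(b). If $d\geq k$, then $V^\alpha(\delta,d,l)\geq V^\alpha(\zv_0)$ by (\ref{eq:path}). This gives the lower bound. For the upper bound, start a new update in slot $0$, after each erasure, and after each decoding. This policy visits every $\zv_j$ during the first run of $2k$ successes. Switching to $\theta^\alpha$ on reaching a minimizing $\zv_j$ gives a total cost of at most $M(\delta)+m_\alpha$.

By (\ref{eq:bound}) and a diagonal argument, there are $\alpha_n\uparrow1$ such that $h_{\alpha_n}\to h\geq0$ and $\theta^{\alpha_n}\to\theta^*$ pointwise. Each instance of (P1)--(P3) involves at most two states, so it passes to $\theta^*$. By (\ref{eq:bellman}),
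\[
(1-\alpha)m_\alpha+h_\alpha(\sv)=\delta+\alpha\Eb[h_\alpha(\sv')\mid\sv,\theta^\alpha(\sv)].
\]
The expectation has at most two terms. Hence $(1-\alpha_n)m_{\alpha_n}$ has a finite limit $\rho$, and
\[
\rho+h(\sv)=\delta+\Eb[h(\sv')\mid\sv,\theta^*(\sv)].
\]
Summing along a trajectory of $\theta^*$ and using $h\geq0$ gives $\sum_{t=0}^T\Eb[\delta_t]\leq(T+1)\rho+h(\sv_0)$. So the time-average AoI of $\theta^*$ is at most $\rho$.

Conversely, take any online policy, and let $A_T$ be the average of $\Eb[\delta_0],\ldots,\Eb[\delta_T]$. Then
\begin{align*}
(1-\alpha)m_\alpha&\leq(1-\alpha)\sum_{t\geq0}\alpha^t\Eb[\delta_t]\\
&=\sum_{T\geq0}(1-\alpha)^2(T+1)\alpha^TA_T .
\end{align*}
The weights on the $A_T$ sum to one, and each tends to zero as $\alpha\uparrow1$. Letting $\alpha=\alpha_n\uparrow1$ gives $\rho\leq\limsup_TA_T$.
\end{pf}

We can now prove the threshold theorem. From here on, as in \cite{FY}, we write a state as $(\delta_0+d,d,l)$, so that $\delta_0$ is the AoI at the moment the current update was started.

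\begin{Theorem}\label{thm:main}
Let $k\geq1$ and $0<p\leq1$. Let $\theta$ be the optimal policy $\theta^\alpha$ for the discounted AoI, or $\theta^*$ for the time-average AoI. There are integers $\tau_{d,\delta_0}$, for $d\geq0$ and $\delta_0\geq k$, with
\begin{align}\label{eq:mono}
\tau_{0,\delta_0}=1,\qquad \tau_{d,\delta_0}\leq\tau_{d+1,\delta_0}\leq\tau_{d,\delta_0}+1,
\end{align}
such that the following hold.
\begin{enumerate}
\item Start $\theta$ with no unfinished update. Whenever it is at $(\delta_0+d,d,l)$, it starts a new update if $l<\tau_{d,\delta_0}$, and continues the current one otherwise.
\item Let $\hat\theta$ be the stationary policy that applies this rule at every state of $\Sc$. In the time-average case, $\hat\theta$ is optimal over $\Pi$ from every initial state. In the discounted case, it is optimal from every state $(\delta_0,0,0)$.
\end{enumerate}
\end{Theorem}
\begin{pf}
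Fix $\delta_0$ and omit it from the subscripts. Let $\sigma_d$ be the number of values of $l$ with $\theta(\delta_0+d,d,l)=1$. By (P2), these values are exactly those with $l<\sigma_d$. By (P1), $\sigma_d\geq1=\sigma_0$, and by (P3), $\sigma_{d+1}\leq\sigma_d+1$. Hence
\[
\tau_d:=\max\{\sigma_0,\ldots,\sigma_d\}
\]
satisfies (\ref{eq:mono}).

We claim that $\theta$ and $\hat\theta$ agree at every state with $d\leq1$, and at every state that $\hat\theta$ can move into. If $d\leq1$, then $\tau_d=\sigma_d$. If $\hat\theta$ moves into $(\delta_0+d,d,l)$ with $d\geq2$, then it continued the same update at age $d-1$. The symbol count cannot have decreased, so $l\geq\tau_{d-1}$. Since $\tau_d=\max\{\tau_{d-1},\sigma_d\}$, we have $l<\tau_d$ exactly when $l<\sigma_d$. This proves the claim.

Thus, from any initial state, $\hat\theta$ takes the action of $\theta$ in every slot $t\geq1$. From a state with $d=0$ it also does so in slot $0$, and the two policies then have identical trajectories. This proves part~1 and the discounted case of part~2. In the time-average case, $\hat\theta$ follows $\theta^*$ from one of at most two states $\sv_1$, so it achieves $\rho$ by Lemma~\ref{lem:avg}.
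\end{pf}

Part~1 with (\ref{eq:mono}) is \cite[Theorem~4]{FY}. We close with two remarks on the reading of that statement. Neither is used in the proof.

\begin{Remark}\rm
Like \cite[Theorem~4]{FY}, part~1 concerns a source that starts at $(\delta_0,0,0)$. We do not claim that $\theta$ itself obeys the thresholds at states that it never reaches from there, that is, that $\sigma_d$ is monotone. For the time-average problem, part~2 gives an optimal policy that obeys them at all states.
\end{Remark}

\begin{Remark}\rm
In \cite{FY}, an update that meets its threshold is said to be transmitted until it is decoded. This has to be read slot by slot, as in Theorem~\ref{thm:main}. By (\ref{eq:mono}), such an update is kept for as long as its symbols get through. But if $k\geq2$ and $p<1$, enough erasures always make $\theta$ drop it.

To see this, let $d\geq k$ and $\delta=\delta_0+d$. By (\ref{eq:path}),
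\[
Q^\alpha(\delta,d,l;0)\geq Q^\alpha(d,0,0;0)\geq d+\alpha W^\alpha(d).
\]
Also by (\ref{eq:path}), $W^\alpha$ is an infimum of affine functions, hence concave (compare \cite[Lemma~2]{BU1}). With (\ref{eq:bound}), this gives
\[
W^\alpha(\delta)-W^\alpha(d)\leq W^\alpha(\delta_0+k)-W^\alpha(k)\leq M(\delta_0+k).
\]
So restarting is strictly better than continuing whenever
\[
d-(1-\alpha)W^\alpha(d)>M(\delta_0+k).
\]
For fixed $\alpha$, sending a single update shows that $(1-\alpha)W^\alpha(d)\leq(1-(\alpha p)^k)d+\alpha/(1-\alpha)$. For fixed $d$, we have $(1-\alpha_n)W^{\alpha_n}(d)\to\rho$. Hence both $\theta^\alpha$ and $\theta^*$ restart at $(\delta_0+d,d,l)$ for all large $d$. Both do continue some updates, since never decoding is not optimal. The unconditional reading is therefore false for these policies.
\end{Remark}

\section{Conclusions}
The threshold theorem of Feng and Yang rests on two elementary facts. With actions and erasures fixed, an extra delivered symbol never raises the AoI, and this yields the thresholds. Delivered symbols are never lost while an update is in service, and this lets the thresholds be chosen nondecreasing without changing the trajectories from any state $(\delta_0,0,0)$.

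\end{document}
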